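# Myopic Arrivals That End in a Nash Equilibrium: Multicast Games on Rings and Single-Gate Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multicast network design games with fair cost sharing on undirected graphs. The players arrive one at a time, take a currently cheapest path, and never move again. An authority chooses the order and settles ties. We ask whether it can make the outcome a Nash equilibrium, and at what cost. We prove that it can do so in all games on all subdivisions of a network if and only if every cycle is entered from the target through a single vertex. On such networks, a suitable order of cost at most $4$ times the optimum can be found in polynomial time, and $4$ is tight. On rings the tight factor is $\frac{43}{30}$, and it does not improve if players may best-respond repeatedly. Without the equilibrium requirement the tight factor on rings is $\frac43$, which proves a conjecture of Mamageishvili and Mihalák. Finally, on arbitrary graphs there are $n$-player games in which every order leaves a player who can reduce her cost by a factor of $\Omega(n)$. This is tight up to a constant.

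## 1 Introduction

In a multicast network design game, each of $n$ players selects a path from her source to a common target $t$ in an undirected graph, and the cost of every edge is divided equally among its users. Pure Nash equilibria always exist. The worst one can cost $n$ times the optimum, while the best one costs $O(\log n)$ times the optimum [1]. This second ratio, the price of stability, was recently shown to be $O(\log\log n)$ [10]. On rings it is $\frac43$ for multicast games [11], and $\frac32$ if the targets may differ [7].

A cheap equilibrium is useful only if the players can be brought to it. Mamageishvili and Mihalák [11] proposed a weak authority for this purpose. It decides the order of arrival, and each arriving player takes a path that is cheapest at that moment. The best order gives a network of cost at most $4$ times the optimum on every graph [2, 11]. For rings they proved an upper bound of $\frac{26}{19}$ and conjectured $\frac43$. They also noted that the resulting profiles need not be equilibria, so the early players may want to leave the network that has been built.

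In this paper we ask whether a good order can remove this defect. *Is there an order of arrival after which nobody wants to move, and how much does it cost to insist on one?*

The closest work that we know of does not choose the order for this purpose. Fotakis et al. [8] showed that myopic arrivals give an equilibrium in symmetric congestion games with non-decreasing delays on series-parallel networks. There the players are identical, so the order plays no role. Groenland and Schäfer [9] studied when sequential play is stable for all orders, including in symmetric and singleton cost-sharing games. Chekuri et al. [5] and Charikar et al. [3] let the players arrive in a worst-case order and then move until they reach an equilibrium, which costs $O(\log^3 n)$ times the optimum [3]. Chawla et al. [4] obtained a logarithmic bound for broadcast games when an authority schedules improving moves between arrivals. Topologies that guarantee strong equilibria were studied by Epstein et al. [6].

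We first determine, up to subdivision of edges, the networks on which one pass of arrivals can always produce an equilibrium. They include rings, cacti, and all networks that become a forest when $t$ is deleted. On this class, the factor $4$ can be achieved together with stability. We then turn to rings, where stability raises the tight factor from $\frac43$ to $\frac{43}{30}$. In particular, the cheapest equilibrium of a ring may be unreachable by best responses from the empty network. Lastly, we show that on arbitrary graphs the authority cannot guarantee even an $o(n)$-approximate equilibrium. In our existence results the authority settles ties between equally cheap paths. Our lower bounds hold for every way of breaking ties.

## 2 Preliminaries

A *network* $(G,t)$ is a connected undirected graph, possibly with parallel edges, with a target vertex $t$. A *multicast game* on it is given by edge costs $c_e\ge0$ and $n$ players with sources $s_i\ne t$, which need not be distinct. Player $i$ chooses an $s_i$–$t$ path and pays $c_e/n_e$ for each of its edges $e$, where $n_e$ is the number of users of $e$. The *cost* of a profile is the total cost of the used edges. Its minimum is denoted by $\mathrm{OPT}$. A profile is a *Nash equilibrium* if no player can pay less by changing only her own path.

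Suppose that some of the players are present, and $n_e$ of them use $e$. The *price* of $e$ is $c_e/(n_e+1)$, and the price of a path is the sum of the prices of its edges. Prices never increase when a player arrives.

An *arrival sequence* is an order of all players together with a path for each, such that every path has minimum price given the paths of the earlier players. Its cost is the cost of the final profile. It is *stable* if that profile is a Nash equilibrium. The *myopic sequential price of stability* [11] is the minimum cost of an arrival sequence divided by $\mathrm{OPT}$. The *price of stable arrival* is the same ratio with the minimum restricted to stable sequences.

A vertex $v$ of a cycle $C$ is a *gate* of $C$ if some path starting at $t$ first meets $C$ in $v$. If $t$ lies on $C$, it is the only gate. A network is *single-gate* if every cycle has exactly one gate. Subdividing edges does not affect this property.

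The *root* of a block $H$ of $G$ is the vertex $r$ through which all paths from $t$ enter $H$, with $r=t$ if $t\in H$. A cycle of $H$ through $r$ has no other gate. If a cycle of $H$ avoids $r$, then by the fan lemma there are two paths from $r$ to the cycle that share only $r$, and so it has two gates. Hence a network is single-gate exactly when $H-r$ is a tree for every block $H$ with root $r$.

## 3 Stable Arrival on Single-Gate Networks

**Theorem 3.1.** *Let $(G,t)$ be a network.*

*(a) If it is single-gate, then every multicast game on it has a stable arrival sequence of cost at most $4\cdot\mathrm{OPT}$. Such a sequence can be computed in polynomial time.*

*(b) Otherwise, there is a two-player multicast game on a subdivision of $G$ that has no stable arrival sequence.*

We prepare the proof with three lemmas.

### 3.1 Reduction to a tree with several sinks

All paths of a player cross the same blocks. They enter each block at the same vertex and leave it at its root. The game is therefore a sum of independent multicast games, one in each block.

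**Lemma 3.2.** *Arrival sequences for the games in the blocks can be combined into an arrival sequence for the whole game whose cost is the sum of their costs. If all of them are stable, so is the combined sequence.*

*Proof.* We proceed from the outermost blocks towards $t$. For a vertex $v$, concatenate the orders already built for the blocks with root $v$, and append the players with source $v$. Call the result the order of $v$.

Players who enter a block $H$ at the same vertex $v$ are interchangeable in the game on $H$. We build the order for $H$ by filling their positions in the given sequence according to the order of $v$. The order of $t$ then induces the given sequence in every block, up to renaming interchangeable players. Best responses and costs decompose over the blocks. ∎

Let $H$ be a block of a single-gate network, with root $r$. Replace $r$ by a separate leaf for each edge incident with it, and call these leaves *sinks*. We obtain a tree $T$, and a strategy is now the choice of a sink. We root $T$ at an arbitrary vertex that is not a sink. The sinks are then exactly the vertices without children.

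A *plan* assigns a sink to every player so that paths to different sinks are vertex-disjoint. It also orders the *group* of players assigned to each sink. The *view* of a player consists of the prices that arise when her predecessors in her own group and all other groups are present. A plan is *safe* if every player's path is a cheapest one in her view.

**Lemma 3.3.** *If the groups of a safe plan arrive one after another, we obtain a stable arrival sequence of cost at most $4\cdot\mathrm{OPT}$.*

*Proof.* For a sink $z$, let $U_z$ be the subtree formed by $z$ and the paths of its group. When a player arrives, her own path has the same price as in her view, and no path is cheaper than it is in her view. So we have an arrival sequence.

*Stability.* Let $i$ belong to the group of $z$, and let $Q$ be a path from $s_i$ to another sink. Let $v$ be the last vertex of $Q$ on the path of $i$, and let $u$ be the last vertex of $Q$ in $U_z$. The $u$–$z$ path passes through $v$. Choose a member $j$ of the group whose path contains $u$.

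The part of $Q$ after $u$ has the same price in the view of $j$ as in the final profile. By safety, this price is at least the price of the $u$–$z$ path in the view of $j$. The latter is at least the final share $\sum c_e/n_e$ of that path, and hence at least what $i$ pays from $v$ onwards. Thus $i$ does not gain by switching to $Q$.

*Cost.* We refine the depth-first argument of [11, Theorem 5.2]. Let $N$ be the set of used edges, and let $F$ be the union of the paths of an optimal profile. Every component $K$ of $F$ contains a sink. For each $U_z$ that meets $K$, call the vertex of $U_z\cap K$ closest to $z$ an *anchor* of $K$.

For an anchor $u\in U_z$, consider the first player whose path contains $u$. Let $h(u)$ be the price of the $u$–$z$ path when she arrives, and let $b(u)$ be the cost of the edges of that path that are unused at that time. Let $f(u)$ be the final price of the path. If $u=z$, all three numbers are zero. Then
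$$h(u)-f(u)\ge \tfrac12\, b(u).$$

Every edge $e\in N\setminus F$ is counted in some $b(u)$. Indeed, take the first user of $e$, and let $u$ be the last vertex of $F$ on her path before she traverses $e$. Her path leaves the component of $u$ at $u$, so $u$ is an anchor. She is also the first to visit $u$, since every visitor of $u$ uses $e$.

If $K$ has only one anchor, that anchor is a sink and contributes nothing. Otherwise, order the anchors cyclically along a depth-first tour of $K$. The paths between consecutive anchors use each edge of $K$ at most twice. Consecutive anchors $u,u'$ belong to different sinks, so safety gives
$$h(u)\le \operatorname{price}(u,u')+f(u'),$$
where the $u$–$u'$ path is priced in the view of the first visitor of $u$. If $u$ is a sink, the inequality is trivial and we use the final prices.

An edge $e\in K\cap N$ has price at most $c_e/2$ in all these inequalities, except possibly the one in which $u$ belongs to the group that uses $e$. Summing around the tour gives
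$$\tfrac12\sum_{u\text{ anchor of }K} b(u)\le 2\,c(K\setminus N)+\tfrac32\,c(K\cap N).$$
Summing over the components, we conclude that
$$c(N)\le c(F\cap N)+4\,c(F\setminus N)+3\,c(F\cap N)=4\,c(F).\qquad∎$$

### 3.2 Constructing a safe plan

**Lemma 3.4.** *A safe plan exists and can be computed in polynomial time.*

*Proof.* Let $T_x$ be the subtree rooted at $x$, and let $c_x$ be the cost of the edge from $x$ to its parent. A plan for the players and sinks of $T_x$ is *$\pi$-safe* if it is safe even when an additional sink, the *exit*, is attached to $x$ by an edge of fixed price $\pi$. We allow $\pi$ to be negative. A plan without players is $\pi$-safe for every $\pi$, including $-\infty$.

From the leaves upwards, we construct for every $x$ a plan $\sigma_x$ for $T_x$, a subtree $R_x\subseteq T_x$ that contains $x$ and exactly one sink $z_x$, and numbers $\lambda_x,\theta_x$. They will have two properties.

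- **(P1)** When all players of $\sigma_x$ are present, $z_x$ is a cheapest sink of $T_x$ from every vertex of $R_x$. From $x$, its price is $\lambda_x$.
- **(P2)** The plan $\sigma_x$ is $\theta_x$-safe.

Property (P2) at the root gives a safe plan. For every other vertex $y$, put
$$\Lambda_y=\lambda_y+c_y,\qquad \Theta_y=\theta_y-c_y,\qquad M_y=\max\{\Lambda_y,\Theta_y\}.$$
Thus $\Lambda_y$ is the price that $T_y$ offers to the parent of $y$. No player of $\sigma_y$ is tempted to leave $T_y$ as long as the other paths from that parent have price at least $\Theta_y$.

*Construction.* For a sink $x$ we take the empty plan, $R_x=\{x\}$, $\lambda_x=0$ and $\theta_x=-\infty$. For any other $x$ we let $y$ range over the children of $x$ and define
$$m_x=\min_y M_y,\qquad
\theta_x=\begin{cases}m_x&\text{if $x$ is a source},\\ \min\{m_x,\ \max_y\Theta_y\}&\text{otherwise.}\end{cases}$$

Choose a child $w$ with $M_w=m_x$ and set $z_x=z_w$. Start with $R=R_w\cup\{x\}$ and with the ordered group of $z_w$ in $\sigma_w$. For $v\in R$, let $p(v)$ be the current price of the $v$–$z_x$ path. Call a vertex *pendant* if it is outside $R$ and its parent is in $R$. Apply the following rules for as long as possible.

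1. If a player with source in $R$ is not yet in the group, append her to it.
2. If a pendant vertex $y$ with parent $v$ satisfies $p(v)\le\Theta_y$, add $y$ to $R$.

Rule 2 never adds a sink. At the end, set $R_x=R$ and $\lambda_x=p(x)$. The plan $\sigma_x$ consists of the group just built and the plans $\sigma_y$ of all pendant vertices $y$. This takes polynomial time.

*Basic inequalities.* Let $z_x=x_0,x_1,\dots,x_k=x$ be the path formed by the chosen children. We regard the growth of $R$ from $\{z_x\}$ to $R_x$ as one process, in which stage $j$ begins when $x_j$ is added. Throughout this process,
$$p(v)\le m_v\quad\text{for every } v\in R\setminus\{z_x\}.\tag{1}$$
Since prices only fall, it suffices to check this when a vertex is added. For $x_j$ we have $p(x_j)=\Lambda_{x_{j-1}}\le m_{x_j}$. For a vertex $y$ added by Rule 2 we have $p(y)=c_y+p(v)\le\theta_y\le m_y$.

In particular $\lambda_v\le m_v$ for every vertex $v$ that is not a sink. Also $\theta_v\le m_v$. Hence, whenever $v$ has a parent,
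$$M_v\le c_v+M_y\quad\text{for every child $y$ of $v$}.\tag{2}$$
At the end of the process, every pendant vertex $y$ with parent $v$ satisfies
$$\Theta_y<p(v)\le m_v\le M_y,\qquad\text{and therefore}\qquad M_y=\Lambda_y.\tag{3}$$

Call $x$ *idle* if $\theta_x<m_x$. In that case $x$ is not a source, and all its children $y$ satisfy $\Theta_y\le\theta_x<m_x\le M_y$, so that $M_y=\Lambda_y$. The stage of $x$ then begins with $p(x)=m_x>\Theta_y$ for every child $y$, and neither rule applies. Consequently, no player is appended in the stage of an idle vertex, and its plan is the union of the plans of its children.

We now prove (P1) and (P2) for $x$, assuming them for its descendants.

*Proof of (P1).* A path from $v\in R_x$ to a sink other than $z_x$ leaves $R_x$ at some vertex $u$, through a pendant child $y$. By (P1) for $y$ and by (3), the rest of the path has price at least $\Lambda_y\ge p(u)$. The whole path therefore has price at least $p(v)$.

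*Proof of (P2) if $x$ is idle.* Let $y$ be a child of $x$. From $x$, the exit has price $\theta_x$, and a path to a sink through another child $y'$ has price at least $\Lambda_{y'}\ge m_x>\theta_x$. Since $\theta_x\ge\Theta_y$, every way of leaving $T_y$ from $y$ has price at least $\theta_y$. Now apply (P2) to $y$.

*Proof of (P2) if $x$ is not idle.* First consider the players of $\sigma_y$, where $y$ is pendant with parent $v$. By (P1), every path from $v$ to a sink of $T_x$ outside $T_y$ has price at least $p(v)$. So does the path to the exit, because $\theta_x=m_x\ge p(x)$. Since $p(v)>\Theta_y$, property (P2) for $y$ covers these players.

It remains to consider a player $i$ of the group of $z_x$. Suppose she was appended in stage $j$, when the current subtree was $R'$. We evaluate all prices, including $p(\cdot)$, in her view. Her predecessors use only edges of $R'$. We need two estimates.

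*Downwards.* Let $y$ be a child of $v\in R_x$ such that $T_y$ is disjoint from $R'$. Then every path from $v$ through $y$ to a sink has price at least $M_y$. To see this, let $y'$ be the first vertex of the path outside $R_x$. From the parent of $y'$ onwards the price is at least $\Lambda_{y'}=M_{y'}$, by (P1) and (3). The earlier edges are unused, so the claim follows by applying (2) along them.

*Upwards.* For $j\le l\le k$, every path from $x_l$ to the exit or to a sink outside $T_{x_l}$ has price at least $\theta_{x_l}$. This is clear for $l=k$. Suppose it holds for some $l>j$. A path of this kind from $x_{l-1}$ begins with the unused edge to $x_l$. It then either leaves $T_{x_l}$ or enters another child $y$ of $x_l$. In both cases the remainder has price at least $\theta_{x_l}$, in the second because $M_y\ge m_{x_l}\ge\theta_{x_l}$. Moreover $\Theta_{x_{l-1}}\le M_{x_{l-1}}=m_{x_l}$, so the definition of $\theta_{x_l}$ gives $\theta_{x_l}\ge\Theta_{x_{l-1}}$. The total price is thus at least $c_{x_{l-1}}+\Theta_{x_{l-1}}=\theta_{x_{l-1}}$.

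Now take any alternative path of $i$, and let $v$ be its last vertex in $R'$. If the path continues downwards, the remainder has price at least $m_v$. If it continues upwards, then $v=x_j$. This vertex is not idle, because $i$ was appended in its stage, so the remainder has price at least $\theta_v=m_v$. By (1), the remainder has price at least $p(v)$ in both cases. The alternative path therefore has price at least $p(s_i)$. ∎

*Proof of Theorem 3.1.* Part (a) follows from Lemmas 3.2–3.4, because the optimum is additive over the blocks.

For part (b), take a block with root $r$, a cycle of that block avoiding $r$, and two paths from $r$ that share only $r$ and first meet the cycle in $x$ and $y$. After subdividing if necessary, place $s_1$ inside one $x$–$y$ arc of the cycle, and place $s_2$ inside the $r$–$y$ path. Give the six segments the following total costs.

| segment | $rx$ | $xy$ (the other arc) | $xs_1$ | $s_1y$ | $ys_2$ | $s_2r$ |
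|---|---|---|---|---|---|---|
| cost | 4 | 4 | 6 | 3 | 3 | 10 |

One $r$–$t$ path gets cost $0$. Every remaining edge gets cost $100$ and is never used. Player 1 has the paths $s_1xr$, $s_1yxr$, $s_1ys_2r$. Player 2 has the paths $s_2r$, $s_2yxr$, $s_2ys_1xr$. For both players the initial prices are $10,11,16$, so whoever comes first takes her first path.

If player 1 comes first, player 2 sees the prices $10,9,11$ and takes her second path. Player 1 then pays $8$, but would pay $7$ on her second path. If player 2 comes first, player 1 sees the prices $10,11,11$ and takes her first path. Player 2 then pays $10$, but would pay $9$ on her second path. ∎

The factor $4$ is already stated to be tight for arrival orders on arbitrary graphs in [11], with reference to [2]. The following example shows that it is tight on single-gate networks, whether or not stability is required.

**Proposition 3.5.** *There are multicast games on single-gate networks in which every arrival sequence has cost arbitrarily close to $4\cdot\mathrm{OPT}$.*

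*Proof.* Join each of $n$ sources to a vertex $v$ by an edge of cost $1$, and to $t$ by an edge of cost $4-\varepsilon$. Join $v$ to $t$ by an edge of cost $4$. Deleting $t$ leaves a star. If all earlier players took their direct edges, then every indirect path has price at least $\min\{5,\,4-\varepsilon/2\}>4-\varepsilon$. So every arrival sequence costs $(4-\varepsilon)n$, while $\mathrm{OPT}\le n+4$. ∎

## 4 Price of Stable Arrival for Multicast on Rings

**Theorem 4.1.** *The price of stable arrival in multicast games on rings is at most $\frac{43}{30}$.*

We use the notation of [11]. After splitting shared sources with edges of cost zero and suppressing vertices without players, we may assume that every vertex other than $t$ is the source of exactly one player. Neither operation changes the price of a strategy.

The edges $0,\dots,n$ have costs $a_0,\dots,a_n$. Player $i\in\{0,\dots,n-1\}$ goes either *left*, along the edges $i,\dots,0$, or *right*, along the edges $i+1,\dots,n$. In the profile $P_k$, the players $i<k$ go left and the others go right, so only edge $k$ is unused. Let $o$ be a most expensive edge. Then $\mathrm{OPT}=\sum_{j\ne o}a_j$, and $P_k$ costs $\mathrm{OPT}+a_o-a_k$. Put
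$$\ell_i=\sum_{j\le i}\frac{a_j}{i-j+1},\qquad r_i=\sum_{j>i}\frac{a_j}{j-i}.$$
These are the costs of the two strategies of player $i$ when all players below $i$ go left and all players above $i$ go right.

The profile $P_k$ is a Nash equilibrium if and only if $\ell_{k-1}\le r_{k-1}$ and $r_k\le\ell_k$, where a condition is omitted if the player does not exist [11, Lemma 3.3]. Indeed, any other player pays no more than the player next to edge $k$ on her side, and her alternative is no cheaper.

Call $P_k$ *swept* if it is the outcome of an arrival sequence in which the left-going players come in the order $0,\dots,k-1$ and the right-going players come in the order $n-1,\dots,k$. The two orders may be interleaved. The first lemma shows that an improving move can be replaced by a later arrival.

**Lemma 4.2.** *If $P_k$ is swept, $k\ge1$ and $\ell_{k-1}\ge r_{k-1}$, then $P_{k-1}$ is swept.*

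*Proof.* Move player $k-1$ to the end of the sequence. The other left-going players preceded her, so they see the same prices as before. Every right-going player sees the same price on the right and no smaller price on the left. Player $k-1$ now sees the prices $\ell_{k-1}$ and $r_{k-1}$, and can go right. ∎

**Lemma 4.3.** *Either $P_o$ is a swept Nash equilibrium or, possibly after reflecting the ring, there is an index $p<o$ such that $P_p$ is swept and $\ell_p\ge\max\{r_p,a_o\}$.*

*Proof.* Let $A_i=\sum_{j>i}a_j$. Suppose first that $\ell_p>A_p$ for some $p<o$, and take the smallest such $p$. The players $0,\dots,p-1$ can arrive and go left. Then let $n-1,\dots,p$ arrive. Each of them sees a left price of at least $\ell_p$ and a right price of at most $A_p$, so she goes right. Thus $P_p$ is swept, and $\ell_p>A_p\ge\max\{r_p,a_o\}$.

Otherwise, the players $0,\dots,o-1$ can arrive and go left. Admit the players $n-1,\dots,o$ for as long as going right is a best response. If all of them are admitted, then $P_o$ is swept. If it is not an equilibrium, we may assume by reflection that $\ell_{o-1}>r_{o-1}$. Since $r_{o-1}\ge a_o$, Lemma 4.2 gives the claim with $p=o-1$.

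In the remaining case, the process stops at a player $q\ge o$ whose left price $L$ is smaller than her right price $r_q$. Note that $L\ge\max\{\ell_q,a_o\}$. Instead of admitting her next, we admit $o,o+1,\dots,q$ in this order. Each of them sees a left price of at most $L$ and a right price of at least $r_q$, so she goes left. Hence $P_{q+1}$ is swept and $r_q\ge\max\{\ell_q,a_o\}$. This is the mirror image of the claim. ∎

*Proof of Theorem 4.1.* If $P_o$ is a swept equilibrium, we are done. Otherwise, take $p$ from Lemma 4.3. As in the proof of [11, Theorem 3.2], we follow a chain of improving players and add up the resulting inequalities with suitable weights.

Write $b_s=a_{p+1-s}$ for $1\le s\le p+1$, and $b_s=0$ for larger $s$. With $g=\sum_{j>p,\,j\ne o}a_j$ we have $\mathrm{OPT}=g+\sum_sb_s$. For $d\ge0$ define
$$D_d=\sum_{s>d}\frac{b_s}{s-d}-\sum_{s\le d}\frac{b_s}{d-s+1},\qquad \rho_d=\sum_{j>p}\frac{a_j}{j-p+d}.$$
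Then $D_0=\ell_p$, and $\ell_{p-d}-r_{p-d}=D_d-\rho_d$ for $d\le p$. The numbers $\rho_d$ are non-negative and non-increasing.

Let $m\ge1$ be the smallest index with $D_m\le\rho_m$. It exists and is at most $p+1$, since $D_{p+1}\le0$. We have
$$D_0\ge a_o,\qquad D_d>\rho_d\quad(1\le d<m),\qquad D_m\le\rho_m.\tag{4}$$
By Lemma 4.2, the profiles $P_p,\dots,P_{p+1-m}$ are all swept. The last one is a Nash equilibrium, by (4) and $\ell_p\ge r_p$. It costs $\mathrm{OPT}+a_o-b_m$, so it remains to prove that $a_o-b_m\le\frac{13}{30}\mathrm{OPT}$.

*Case $m=1$.* We use the same weights as the corresponding case in [11]. From $D_0\ge a_o$ and $D_1\le\rho_1\le(a_o+g)/2$ we get
$$a_o-b_1\le\tfrac{10}{9}D_0-\tfrac29D_1+\tfrac19g-b_1.$$
On the right-hand side, the coefficients of $b_1,b_2,b_3$ are $\frac13,\frac13,\frac7{27}$. All later coefficients are at most $\frac{10}{36}$. Hence
$$a_o-b_1\le\tfrac13\,\mathrm{OPT}.\tag{5}$$

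*Case $m=2$.* Since $D_1\ge\rho_1\ge\rho_2\ge D_2$ and $D_1\ge0$, we have
$$a_o-b_2\le D_0+\tfrac{31}{45}D_1-\tfrac{11}{45}D_2-b_2.$$
The coefficients of $b_1,b_2,b_3$ all equal $\frac{13}{30}$. For $s\ge4$, the coefficient of $b_s$ is at most $\frac1s+\frac{20}{45(s-1)}\le\frac14+\frac4{27}<\frac{13}{30}$.

*Case $m\ge3$.* Appendix A gives weights for which every coefficient is at most $0.425<\frac{13}{30}$. ∎

### 4.1 A matching lower bound

The bound cannot be improved even if the authority may call a player any number of times, interleaving arrivals with further best responses.

**Proposition 4.4.** *For every $\varepsilon\in(0,1)$ there is a multicast game on a ring in which every Nash equilibrium reachable by best responses from the empty network costs $\frac{43}{30+\varepsilon}\cdot\mathrm{OPT}$.*

*Proof.* Take the ring $t,v_0,v_1,v_2,t$ with edge costs $12,\ 6+\varepsilon,\ 12,\ 19$, in this order. Place one player at $v_0$, one at $v_1$, and $q\ge19/\varepsilon$ players at $v_2$. Going left means going through $v_0$ to $t$. We have $\mathrm{OPT}=30+\varepsilon$.

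We claim that no player at $v_2$ ever goes left. Consider the first one to do so. If neither of the two single players currently goes right, her left price is at least $\frac{12}3+\frac{6+\varepsilon}2+12>19$, while her right price is at most $19$. If one of them goes right, her right price is at most $\frac{19}2$, while her left price is at least $\frac{30+\varepsilon}3>10$. In neither case is going left a best response.

Now consider a reachable equilibrium. The player at $v_0$ pays at most $12$ on the left. On the right she pays more than $12$, whatever the player at $v_1$ does. So she goes left. The player at $v_1$ then pays $12+\varepsilon$ on the left and $12+\frac{19}{q+1}$ on the right, so she goes right. The resulting network costs $12+12+19=43$. ∎

### 4.2 Myopic sequential price of stability on rings

The same lemmas prove Conjecture 5.5 of [11].

**Theorem 4.5.** *The myopic sequential price of stability in multicast games on rings is at most $\frac43$. This bound is tight.*

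*Proof.* We may assume that $P_o$ is not a swept equilibrium, and we keep the notation of the proof of Theorem 4.1. If $m=1$, the bound is (5). If $m\ge2$, then both $P_p$ and $P_{p-1}$ are swept. The cheaper of the two costs $\mathrm{OPT}+a_o-\max\{b_1,b_2\}$, and
$$a_o\le D_0\le b_1+\frac{b_2}2+\frac{\mathrm{OPT}-b_1-b_2}{3}=\frac{\mathrm{OPT}}3+\frac{2b_1}3+\frac{b_2}6\le\frac{\mathrm{OPT}}3+\max\{b_1,b_2\}.$$

For tightness we recall the example of [1, 11], with two players and edge costs $2,\ 1+\varepsilon,\ 2$. In either order, both players take their direct edges. The cost is $4$, against an optimum of $3+\varepsilon$. ∎

By Lemma 3.2, Theorems 4.1 and 4.5 also hold on cacti, that is, on networks in which every block is an edge or a ring.

## 5 Approximate Stability on Arbitrary Graphs

In the example of Theorem 3.1(b), a player gains only a small factor by moving. One might therefore hope that some order always gives an approximate equilibrium.

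There is a trivial guarantee. After any arrival sequence, a player pays at most the distance from her source to $t$, while every path would cost her at least $1/n$ of that distance. So nobody can reduce her cost by a factor larger than $n$. In the worst case, choosing the order improves on this only by a constant.

**Theorem 5.1.** *For every even $n\ge4$ there is a multicast game with $n$ players and $O(n^2)$ vertices such that, after every arrival sequence, the first player to arrive can reduce her cost by a factor larger than $(n-2)/7$.*

*Proof.* Split the players into pairs, and write $\bar u$ for the partner of $u$. Each player $w$ has her own subgraph $\Gamma_w$. It contains her source $s_w$, a vertex $x_w$, and a *direct edge* $s_wx_w$ of cost $64$. For every $u\ne w$ it also contains a path
$$s_w\ \overset{6}{\text{———}}\ y_{wu}\ \overset{12}{\text{———}}\ z_{wu}\ \overset{48}{\text{———}}\ x_w$$
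with the indicated costs, called the *lane of $u$*.

We join each $x_w$ to $t$ by an edge of cost $300$. For all $u\ne w$ we add a *long edge* $s_uz_{wu}$ of cost $100$. If also $\bar u\ne w$, we add a long edge $s_{\bar u}y_{wu}$ of cost $111$.

Let $w$ be the first player. Her unique cheapest path is $s_wx_wt$. Every later player $v$ has the path $s_vz_{wv}x_wt$, of price at most $148+150<300$. She therefore uses the edge $x_wt$, and pays at most $148$ to reach $x_w$.

We claim that $v$ uses exactly one long edge, which then joins $\Gamma_v$ to $\Gamma_w$. By induction, the edges in $\Gamma_v$ and the long edges incident with it are unused, and no long edge has two users. A path from $s_v$ with two long edges thus has price at least $100+50>148$, which proves the claim. So $v$ reaches $x_w$ in one of three ways:

- **(A)** along $s_vz_{wv}x_w$;
- **(B)** along $s_vy_{w\bar v}z_{w\bar v}x_w$, which exists if $\bar v\ne w$;
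- **(C)** along a path through $s_w$.

From now on, lanes are those of $\Gamma_w$.

*First phase.* Suppose that all players between $w$ and $v$ chose (A). Then (A) has price $148$ for $v$. Option (C) has price at least $117+32=149$. Option (B), if it exists, has price $147$ when $\bar v$ has arrived and $171$ otherwise.

Hence the players choose (A) until a pair not containing $w$ is completed for the first time, and the second member of that pair chooses (B). Let $Q$ be the lane that this pair shares. Its price is now $6+\frac{12}2+\frac{48}3=28$. At most $n/2+2$ players have arrived: the pair of $w$, one member of each other pair, and one more. At least $n/2-2$ players remain.

*Second phase.* We show by induction that each remaining player $v$ goes to $s_w$ and then follows $Q$. A player who does so can use, in lanes other than $Q$, only edges of cost $6$ and the edge of cost $12$ in her own lane. Each lane other than $Q$ is therefore in one of two states. Either its edge of cost $48$ is unused, or that edge has one user, from the first phase, and its edge of cost $12$ is unused. In both states its last two edges have total price at least $36$.

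The lanes of $v$ and $\bar v$ are different from $Q$, and the last edge of the lane of $v$ is unused. Thus (A) has price $148$, and (B) has price at least $111+36=147$. On the other hand, $v$ can reach $s_w$ at price at most $118$ and then follow $Q$ at price at most $28$, for a total of at most $146$. So she passes through $s_w$. From there she follows $Q$, because the direct edge has price $32$ and every other lane has price at least $36$.

In the final profile, $w$ is the only user of her direct edge, so she pays more than $64$. By switching to $Q$ she would pay at most
$$\frac{66}{n/2-1}+\frac{300}{n}\le\frac{432}{n-2}.$$
Since $\frac{64}{432}>\frac17$, the theorem follows. ∎

## 6 Conclusions

We have studied whether an authority that controls only the order of arrival and the ties can bring myopic players to a Nash equilibrium of a multicast game. Up to subdivision, the networks on which it always can are the single-gate networks. On this class, requiring stability leaves the worst-case factor at $4$. On rings, it raises the factor from $\frac43$ to $\frac{43}{30}$.

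The graphs of Theorem 5.1 have large complete minors. We do not know whether some order always gives a constant-factor approximate equilibrium on planar or series-parallel graphs. It would also be interesting to determine, for arbitrary graphs, the cost of the best equilibrium that the authority can reach from the empty network when it may call each player several times.

## Appendix A: The Case $m\ge3$ in the Proof of Theorem 4.1

Throughout, $\mu_0=1$. The coefficient of $b_s$ in $D_d$ is $1/(s-d)$ if $s>d$, and $-1/(d-s+1)$ otherwise.

**The values $3\le m\le7$.** Let $\mu_1,\dots,\mu_{m-1}\ge0$ and $0\le\nu\le\mu_{m-1}$. By (4), we have $\mu_{m-1}D_{m-1}-\nu D_m\ge\mu_{m-1}\rho_{m-1}-\nu\rho_m\ge0$. Therefore
$$a_o-b_m\le\sum_{d=0}^{m-1}\mu_dD_d-\nu D_m-b_m=:\sum_s\kappa_sb_s.$$
For $s\ge m+2$ we have
$$\kappa_s\le\sum_{d=0}^{m-2}\frac{\mu_d}{s-d}+\frac{\mu_{m-1}-\nu}{s-m+1}\le\sum_{d=0}^{m-2}\frac{\mu_d}{m+2-d}+\frac{\mu_{m-1}-\nu}{3}=:\tau.$$
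It thus suffices to evaluate $\kappa_1,\dots,\kappa_{m+1}$ and $\tau$. In the table the weights are exact. The last two columns are in thousandths, rounded up.

| $m$ | $\mu_1,\dots,\mu_{m-1}$ | $\nu$ | $\kappa_1,\dots,\kappa_{m+1}$ | $\tau$ |
|---|---|---|---|---|
| 3 | 0.38, 0.59 | 0.27 | 415, 425, 384, 402 | 402 |
| 4 | 0.35, 0.25, 0.5 | 0.2 | 409, 417, 359, 192, 421 | 400 |
| 5 | 0.35, 0.25, 0.2, 0.45 | 0.2 | 386, 400, 400, 342, 121, 391 | 385 |
| 6 | 0.35, 0.25, 0.2, 0.2, 0.45 | 0.2 | 352, 361, 359, 334, 321, 116, 393 | 390 |
| 7 | 0.35, 0.25, 0.2, 0.2, 0.2, 0.45 | 0.2 | 322, 327, 320, 292, 313, 316, 118, 399 | 398 |

**The values $m\ge8$.** Here $D_1,\dots,D_7\ge0$. Take
$$(\mu_1,\dots,\mu_7)=(0.33,\ 0.23,\ 0.18,\ 0.14,\ 0.11,\ 0.09,\ 0.06).$$
Then $a_o-b_m\le a_o\le\sum_{d=0}^{7}\mu_dD_d$. In thousandths, rounded up, the coefficients of $b_1,\dots,b_8$ on the right are
$$415,\ 408,\ 408,\ 415,\ 415,\ 411,\ 421,\ 424.$$
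For $s\ge8$ the coefficient of $b_s$ is $\sum_{d=0}^7\mu_d/(s-d)$, which decreases in $s$.

In all cases, $a_o-b_m\le0.425\sum_sb_s\le\frac{13}{30}\,\mathrm{OPT}$, as required.
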